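# Partially finite convex programming: A short proof of the duality theorem

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Borwein–Lewis duality theorem. It concerns convex programs in a locally convex space with finitely many continuous linear constraints and a feasible point in the quasi relative interior of the underlying convex set. We first discard constraints that do not affect the optimal value. Radon's argument shows that the remaining ones are linearly independent, and one ordinary separation in finite dimensions then gives a dual solution. Neither polyhedral separation nor the calculus of relative interiors is needed. When the objective is closed and its conjugate is Gateaux differentiable at the dual solution, with derivative in the primal space, a single inequality yields the unique primal solution.

*AMS Subject Classifications:* Primary 90C25; Secondary 49N15, 90C48.

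*Key words:* Convex programming, duality, quasi relative interior, redundant constraints, Radon's argument.

## Introduction

The applications in Borwein and Lewis (1992b) rest on one duality theorem, stated in the introduction to that paper and first obtained as Corollary 4.8 of Borwein and Lewis (1992a). Our purpose is to prove it directly.

Throughout, $X$ is a real Hausdorff locally convex space with dual $X^*$. We write $\delta(\cdot\,|\,C)$ for the indicator function of a set $C$, and $g^*(\phi)=\sup_x\{\phi(x)-g(x)\}$ for the conjugate of a function $g$. We call $g$ closed when its epigraph is closed. A polyhedral cone is a set
$$P=\{y\in\mathbb R^n\mid p_i^{\mathrm T}y\ge0,\ i=1,\dots,m\}.$$
Its dual cone is $P^+=\{\lambda\mid\lambda^{\mathrm T}y\ge 0\text{ for all }y\in P\}$, which contains each $p_i$.

**Definition.** A point $x$ of a convex set $C\subset X$ belongs to the *quasi relative interior*, $\operatorname{qri}C$, when $\operatorname{cl}\operatorname{cone}(C-x)$ is a linear subspace.

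**Theorem** (Borwein and Lewis). *Suppose we are given a convex function $f:X\to\,]-\infty,\infty]$, a convex set $C\subset\operatorname{dom}f$, a continuous linear map $A:X\to\mathbb R^n$, a vector $b\in\mathbb R^n$ and a polyhedral cone $P\subset \mathbb R^n$. Put $g=f+\delta(\cdot\,|\,C)$, and form the problems*
$$\text{(CM)}\qquad \inf\{f(x)\mid Ax\in b+P,\ x\in C\},$$
$$\text{(DCM)}\qquad \max\{b^{\mathrm T}\lambda-g^*(A^{\mathrm T}\lambda)\mid \lambda\in P^+\}.$$
*Assume that some $\hat x\in\operatorname{qri}C$ satisfies $A\hat x\in b+P$.*

(a) *The two problems have the same value, and* (DCM) *attains it.*

(b) *If in addition $g$ is closed, $\bar\lambda$ solves* (DCM), *and $g^*$ has Gateaux derivative $\bar x\in X$ at $A^{\mathrm T}\bar\lambda$, then $\bar x$ is the unique solution of* (CM).

The difficulty in (a) is that $\hat x$ need not satisfy any inequality strictly, so a separating hyperplane may give the objective zero weight. The established route passes to $\mathbb R^n$ through the identity $A(\operatorname{qri}C)=\operatorname{ri}(AC)$ (Borwein and Lewis, 1992a, Proposition 2.10). It then uses the polyhedral form of Fenchel duality, which depends on a special separation theorem for a polyhedron and a convex set (Rockafellar, 1970, Theorems 31.1 and 20.2).

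Ng and Song (2003) extended that separation theorem to locally convex spaces by reducing it to the finite-dimensional case. Cuong, Mordukhovich, Nam and Sandine (2021, Section 3) give a full account of both steps. Their proof uses relative interiors, proper separation, strict separation of polyhedra, and the representation of a sum of polyhedral cones by inequalities. Lindstrom (2022) avoids the quasi relative interior for equality-constrained entropy problems, but does so by verifying the hypothesis of another duality theorem.

We replace the transfer to $\mathbb R^n$ and the polyhedral theory by the elementary lemma of Section 1. Beyond linear algebra, we quote just two facts.

(S1) *If a convex set $S\subset\mathbb R^N$ omits the origin, there is a nonzero $w$ with $w^{\mathrm T}s\ge0$ for all $s\in S$.*

(S2) *Closed convex subsets of $X$ are weakly closed. In particular points are, so weak limits are unique.*

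The individual ideas have precedents. Minimal inconsistent systems of linear inequalities were studied by Fan (1956), and they give a proof of Farkas' lemma (see Matoušek and Gärtner, 2007, Section 6.6). Splitting a linear dependence according to sign is the device by which Radon (1921) proved Helly's theorem. The separation step is the usual one for Fritz John multipliers. The link between differentiability and convergence of minimizing sequences, used for (b), goes back to Šmulian (1940); see also Asplund and Rockafellar (1969). Our contribution is to use a minimal subsystem and Radon's device in place of polyhedral separation. We have not found this argument in the literature.

Section 1 contains the lemma, Section 2 proves (a), and Section 3 proves (b).

## 1. Minimal inconsistent systems

**Lemma 1.1.** *Let $D\subset X$ be convex and $h=(h_1,\dots,h_k):X\to\mathbb R^k$ affine. Suppose the system $h_1\ge0,\dots,h_k\ge0$ has no solution in $D$, but has one whenever a single inequality is omitted. Then $h(D)$ spans $\mathbb R^k$.*

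**Proof.** For each $j$ choose $x_j\in D$ with $h_i(x_j)\ge0$ for all $i\ne j$. We claim that the $k$ vectors $h(x_j)$ are linearly independent.

Otherwise $\sum_j v_jh(x_j)=0$ for some $v\neq0$, which we may scale (by a factor of either sign) so that its positive entries sum to $1$. Then $z=\sum_{v_j>0}v_jx_j$ lies in $D$, and for each $i$,
$$h_i(z)=\sum_{v_j>0}v_j\,h_i(x_j)=\sum_{v_j<0}|v_j|\,h_i(x_j).$$
At least one of these two sums omits the index $j=i$, and that sum is nonnegative. So $z$ solves the whole system, a contradiction. $\square$

## 2. The dual solution

Let $\mu$ denote the value of (CM). Since $\hat x$ is feasible, $\mu<\infty$. By the definition of $g^*$, the dual objective is
$$d(\lambda):=b^{\mathrm T}\lambda-g^*(A^{\mathrm T}\lambda)=\inf_{x\in C}\{f(x)-\lambda^{\mathrm T}(Ax-b)\}.$$

**Proof of (a).** Taking $x$ feasible in this infimum shows that $d\le\mu$ on $P^+$. We must therefore find $\lambda\in P^+$ with $d(\lambda)\ge\mu$. If the convex set
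$$D=\{x\in C\mid f(x)<\mu\}$$
is empty, as it is when $\mu=-\infty$, then $\lambda=0$ will do. So assume $D\neq\emptyset$.

Put $h_i(x)=p_i^{\mathrm T}(Ax-b)$. The system $h_1\ge0,\dots,h_m\ge0$ has no solution in $D$. Choose a minimal subsystem with this property, renumber it as $h_1\ge 0,\dots,h_k\ge 0$, and set $h=(h_1,\dots,h_k)$. By Lemma 1.1, $h(D)$ spans $\mathbb R^k$, and hence so does $h(C)$.

The convex set
$$S=\{(r,y)\in\mathbb R\times\mathbb R^k\mid r>f(x)-\mu\text{ and }y\ge-h(x)\text{ for some }x\in C\}$$
omits the origin, because the subsystem has no solution in $D$. By (S1) there is a nonzero $(\alpha,u)$ with $\alpha r+u^{\mathrm T}y\ge0$ on $S$. Increasing a coordinate never leads out of $S$, so $\alpha\ge0$ and $u\ge0$. Thus $\lambda:=\sum_{i=1}^k u_ip_i$ lies in $P^+$. Taking $y=-h(x)$ and letting $r\downarrow f(x)-\mu$ gives
$$\alpha\,(f(x)-\mu)\ \ge\ u^{\mathrm T}h(x)=\lambda^{\mathrm T}(Ax-b)\qquad\text{for all }x\in C.\tag{2.1}$$

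Suppose $\alpha=0$. Then $u^{\mathrm T}h\le0$ on $C$, and since $\hat x$ is feasible, $u^{\mathrm T}h(\hat x)=0$. The continuous functional $A^{\mathrm T}\lambda$ is therefore nonpositive on $C-\hat x$, and so on $\operatorname{cl}\operatorname{cone}(C-\hat x)$. This set is a subspace, so the functional vanishes on it. Hence $u^{\mathrm T}h=0$ throughout $C$. As $h(C)$ spans $\mathbb R^k$, we get $u=0$, contradicting $(\alpha,u)\ne0$.

We may thus rescale so that $\alpha=1$, and then (2.1) says that $d(\lambda)\ge\mu$. $\square$

The following observations are not needed for the proof, but may help to explain it.

**Remarks 2.1.**

(i) When $D\ne\emptyset$, the retained inequalities satisfy Slater's condition on $C$: some $x\in C$ has $h_i(x)>0$ for $i=1,\dots,k$. If not, applying (S1) to
$$\{y\mid \text{for some }x\in C,\ y_i>-h_i(x)\text{ for all }i\}$$
would give a nonzero $u\ge0$ with $u^{\mathrm T}h\le0$ on $C$, which we have just excluded. In particular, when an equation is written as two opposite inequalities, at most one of them is retained.

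(ii) If $C=X=\mathbb R^N$ and $f$ is linear, any feasible point can serve as $\hat x$. So linear programming duality and Farkas' lemma follow from the argument, which uses neither of them.

## 3. The primal solution

Write $\phi=A^{\mathrm T}\bar\lambda$. The differentiability assumption in (b) means that $g^*(\phi)$ is finite and that
$$\lim_{t\to0}\frac{g^*(\phi+t\psi)-g^*(\phi)}{t}=\psi(\bar x)\qquad\text{for all }\psi\in X^*.$$
We shall see that it forces every minimizing sequence for (CM) to converge weakly to $\bar x$.

**Proof of (b).** By (a), $\mu=b^{\mathrm T}\bar\lambda-g^*(\phi)$, which is finite. Every feasible $x$ satisfies $\phi(x)\ge b^{\mathrm T}\bar\lambda=g^*(\phi)+\mu$. Hence, for $\psi\in X^*$ and $t>0$,
$$g^*(\phi+t\psi)\ \ge\ \phi(x)+t\psi(x)-f(x)\ \ge\ g^*(\phi)+t\psi(x)-(f(x)-\mu).\tag{3.1}$$

Let $(x_j)$ be any sequence of feasible points with $f(x_j)\to\mu$. From (3.1),
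$$\limsup_j\psi(x_j)\le\frac{g^*(\phi+t\psi)-g^*(\phi)}{t},$$
and letting $t\downarrow0$ gives $\limsup_j\psi(x_j)\le\psi(\bar x)$. The same holds for $-\psi$, so $x_j\to\bar x$ weakly.

For each $\varepsilon>0$, the set $\{x\mid g(x)\le\mu+\varepsilon,\ Ax\in b+P\}$ is closed and convex, and contains all but finitely many $x_j$. By (S2) it contains $\bar x$. Thus $\bar x$ solves (CM). If $x$ is any solution, the constant sequence $x_j=x$ converges weakly to $\bar x$, so $x=\bar x$. $\square$
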